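# Which Configurations of Noisy Labels Can Be Filtered?

Claude

*Autonomous unpublished manuscript*

## Abstract

The damage done by corrupted labels depends on where they sit as well as on their number. We determine this dependence for every family of possible corrupted sets. Consider binary labels with Hölder conditional probabilities on $n$ fixed points of a metric space. Up to a factor $O(\log^2 n)$, the smallest margin at which the Bayes label of a point can be recovered is given by the nearest-neighbor bias–variance formula, with $1/\sqrt k$ replaced by one parameter of the family. The upper bound is attained by a $k$-NN filter that knows the family and need not be computationally efficient. Up to the same factor, an adversary who picks the corrupted set after seeing the labels is no stronger than one who commits in advance to a union of two such sets.

## 1 Introduction

Label errors are rarely scattered at random. They come from a bad annotator, a faulty batch, or a region of feature space targeted by an attacker. Anyone who cleans a dataset needs to know which of these patterns can be overcome.

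Bahri, Jiang and Gupta (2020) discard examples whose labels disagree with their $k$ nearest neighbors in a learned representation. Their guarantee is a sufficient condition on the minimum distance $S_2(C)$ between corrupted points. They ask whether the difficulty of a configuration can be characterized in other ways, with both upper and lower bounds.

A learner who is told the corrupted set $C$ just deletes it. Difficulty therefore belongs to the *family* $\mathcal C$ of sets that the learner cannot rule out. A bound on spacing, on cardinality or on the number of bad annotators defines such a family, and so does a trusted subset. We answer the question for all families at once. Our contributions, for binary labels on fixed features, are:

- **A characterization.** We define the *camouflage number* $\mu$ of a family. For $(\alpha,L)$-Hölder label means with $\alpha\le1$, the critical margin at a point is, within $O(\log^2n)$, the minimum over $k$ of $Lr_k^\alpha+\mu_k$. Here $r_k$ is the $k$-NN radius, and $\mu_k$ is the camouflage number of the pairwise unions of $\mathcal C$ on the $k$ neighbors (Theorem 1).
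- **A bound on the value of adaptivity.** Up to the same factor, choosing the configuration after seeing the labels is worth at most one extra set from the family (Theorem 2). Without the extra set the gap can be polynomial (Proposition 2).
- **A matching filter and attack** (Theorems 3 and 4). As an application, we find the rate, up to logarithms, for corruptions confined to a halfspace when the features are random points on a sphere and the label mean is constant (Proposition 1).

The main work is the lower bound. The camouflage number only asks whether a perturbation can pass each weighted vote separately. We show that this suffices to fool every statistical test, using a corrupted set chosen before any label is drawn.

## 2 Related Work

### 2.1 Learning with corrupted labels

**Data Cleaning:** Nearest-neighbor editing goes back to Wilson (1972). Gao et al. (2016) and Reeve and Kabán (2019) analyze $k$-NN under random label noise, and Zhu et al. (2022) detect corrupted labels from neighbors without training a model. The closest work is Bahri et al. (2020), which allows arbitrary labels on a well-separated set. Its optimality statements compare with lower bounds for clean data.

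**Structured Corruption:** Matching bounds are known for particular models. These include a bounded number of corruptions in nonparametric regression (Zhao and Wan, 2024), untrusted batches (Qiao and Valiant, 2018), and sample-specific corruption rates (Chaudhuri et al., 2025). We know of no earlier characterization for an arbitrary family. Such families, and their pairwise unions, appear in secure computation (Hirt and Maurer, 1997).

**Adaptive and Oblivious Adversaries:** Blanc and Valiant (2025) prove an equivalence for i.i.d. samples by subsampling a larger dataset. We keep the dataset fixed and allow any constraint on the corrupted indices.

### 2.2 Subgaussian vectors and decompositions

Our upper bound adapts the duality of Dadush et al. (2019) between subgaussian laws and large convex sets. Mendelson et al. (2024) use convex tests to detect data-dependent shifts of a Gaussian vector, and prove sharpness for highly symmetric sets of shifts. Hua et al. (2026) write any centered subgaussian vector, after scaling, as a sum of three Gaussian vectors. Neither result gives the attack we need, whose support must be independent of the clean data.

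Lemma 1 is in the spirit of the decompositions of Austin (2018), Eldan (2018), and El Alaoui and Montanari (2021). It combines the envelope description of strong data processing (Anantharam et al., 2013) with a doubling argument like that of Aida and Stroock (1994). Calibrating an attack against the observer's posterior recalls the insider of Kyle (1985).

## 3 Audited $k$-NN Algorithm

Let $x_1,\dots,x_n$ be points of a metric space $(\mathcal X,d)$ with observed labels $\tilde Y_i\in\{\pm1\}$. A *family* $\mathcal C$ is a nonempty collection of subsets of $[n]$ that is closed under taking subsets. Put $\mathcal C^2=\{C\cup C':C,C'\in\mathcal C\}$. We write $|u|$ for the Euclidean norm, and $\lesssim$ hides absolute constants.

**Definition 1 (Neighbors).** $N_k(x)$ is the set of indices of the $k$ points closest to $x$, with ties broken by index. The distance to the $k$-th is $r_k(x)$, and $r_0(x)=0$.

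**Definition 2 (Audit).** An *audit* is a finite sum
$$\Phi(w)=\sum_j\lambda_j\,e^{-|u_j|^2/2}\cosh\langle u_j,w\rangle,\qquad u_j\in\mathbb R^k,\quad\lambda_j\ge0,\quad\sum_j\lambda_j=1 .$$

An audit is convex and even. It is large when some weighted vote $\langle u_j,w\rangle$ is too lopsided to be noise. The algorithm asks whether a sign can explain the data, leaving residuals that pass the audit.

> **Algorithm 1 (Audited $k$-NN)**
>
> **Inputs:** labels $\tilde Y$, query $x$, family $\mathcal C$, $k$, audit $\Phi$, level $\Delta>0$, and $s\ge2$.
>
> Call $z\in\{\pm1\}$ *plausible* if there are $y\in\{\pm1\}^{N_k(x)}$ and $m\in[-1,1]^{N_k(x)}$ such that
> $$\{i\in N_k(x):y_i\ne\tilde Y_i\}\in\mathcal C,\qquad zm_i\ge s\Delta\ \text{ for all }i,\qquad\Phi\big((y-m)/s\big)\le2 .$$
> Output $+1$ if it is plausible, and $-1$ otherwise.

To filter a dataset, run the algorithm at each $x_i$ and discard example $i$ if the output differs from $\tilde Y_i$.

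## 4 Theoretical Analysis

We make no assumption on density, support or dimension.

**Assumption 1 (Clean labels).** The features are fixed. The clean labels $Y_i\in\{\pm1\}$ are independent with means $h(x_i)$, where $h:\mathcal X\to[-1,1]$.

**Assumption 2 (Hölder continuity).** For known $L\ge0$ and $0<\alpha\le1$, we have $|h(x)-h(x')|\le L\,d(x,x')^\alpha$.

The Bayes label at $x$ is $\operatorname{sign}h(x)$, and $|h(x)|$ is its margin. The features may come from a network, provided that Assumption 1 holds conditionally on it, as when it is trained on separate data.

**Assumption 3 (Corruption).** An adversary who knows $h$ and sees $Y$ rewrites the labels on a set $C\in\mathcal C$. An *adaptive* adversary may choose $C$ using $Y$. A *committed* adversary chooses $C$ independently of $Y$.

Bahri et al. model corruption by inserting points. Our upper bounds cover insertions whose positions do not depend on the clean labels, since inserted points can be given fictitious clean labels. Our lower bounds concern relabeling.

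**Definition 3 (Critical margins).** $\Delta_{\rm ad}(x;\mathcal C)$ is the infimum of those $\Delta\ge0$ for which some rule outputs $\operatorname{sign}h(x)$ with probability at least $3/4$, for every $h$ with $|h(x)|>\Delta$ and every adaptive adversary. The rule may be randomized and may depend on the features, $L$, $\alpha$ and $\mathcal C$. Define $\Delta_{\rm com}(x;\mathcal C)$ in the same way for committed adversaries.

We now introduce our measure of difficulty.

**Definition 4 (Camouflage number).** For a family $\mathcal D$ on $k\ge1$ indices, $\mu(\mathcal D)$ is the supremum of those $\Delta\in[0,1]$ for which some random vector $W\in[-1,1]^k$ satisfies
$$\{i:W_i<\Delta\}\in\mathcal D\ \text{ almost surely},\qquad \mathbb E\cosh\langle u,W\rangle\le2e^{|u|^2/2}\ \text{ for all }u\in\mathbb R^k.\tag{1}$$

Thus $W$ carries a signal of size $\Delta$ outside one admissible set, yet looks like noise to each fixed weighted vote. Let $\mu_k(x;\mathcal D)$ be the camouflage number of $\{C\in\mathcal D:C\subseteq N_k(x)\}$ on $N_k(x)$, with $\mu_0=1$. Set
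$$\Gamma(x;\mathcal D)=\min_{0\le k\le n}\big\{L\,r_k(x)^\alpha+\mu_k(x;\mathcal D)\big\}.$$

All proofs are in the Appendix.

**Theorem 1 (Characterization).** *Under Assumptions 1–3, for every set of features, every query $x$ and every family $\mathcal C$,*
$$\frac{\Gamma(x;\mathcal C^2)}{2048\log^2(3n)}\ \le\ \Delta_{\rm ad}(x;\mathcal C)\ \le\ 2\,\Gamma(x;\mathcal C^2).$$

**Remark 1.** Without corruption, $\mu_k\asymp k^{-1/2}$. A constant vector gives the lower bound, and summing the coordinates of $W$ gives the upper bound. If $r_k\asymp(k/n)^{1/D}$ and $L>0$ is fixed, we recover the usual rate $n^{-\alpha/(2\alpha+D)}$.

The next result concerns configurations that are fixed before the labels are drawn.

**Theorem 2 (Committed configurations).** *Under the same assumptions,*
$$\Delta_{\rm com}(x;\mathcal C)\ge\frac{\Gamma(x;\mathcal C)}{2048\log^2(3n)}.$$
*Consequently,*
$$\Delta_{\rm com}(x;\mathcal C)\le\Delta_{\rm ad}(x;\mathcal C)\le4096\log^2(3n)\,\Delta_{\rm com}(x;\mathcal C^2).$$

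The upper bound in Theorem 1 comes from Algorithm 1.

**Theorem 3 (Filtering).** *Suppose Assumptions 1–3 hold. For $1\le k\le n$ and $\Delta>\mu_k(x;\mathcal C^2)$ there is an audit, not depending on $h$, with the following property. If $s\ge2$ and $|h(x)|\ge Lr_k(x)^\alpha+s\Delta$, then Algorithm 1 outputs the Bayes label with probability at least $1-2^{-s^2}$ against every adaptive adversary.*

*In particular, let $\delta\in(0,1)$ and $s=\max\{2,\sqrt{\log_2(n/\delta)}\}$. There is a filter such that, with probability at least $1-\delta$, every example with $|h(x_i)|\ge2s\,\Gamma(x_i;\mathcal C^2)$ is kept exactly when its observed label is the Bayes label.*

Both lower bounds come from the following attack. Let $P_m$ be the law of independent signs with mean vector $m$.

**Theorem 4 (Forgery).** *Let $\mathcal D$ be a family on $[k]$, and let $m,m'\in[-\frac12,\frac12]^k$ satisfy*
$$\|m-m'\|_\infty<\frac{\mu(\mathcal D)}{512\log^2(3k)}.$$
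*Then a committed adversary for $\mathcal D$ can turn $P_m$ into a law within total variation distance $1/50$ of $P_{m'}$. It makes one pass through the labels and never looks ahead.*

**Remark 2.** The adversary pushes harder on a label when an observer of the earlier labels thinks it less likely to be corrupted, so that the expected push is the desired one. This fails if the observer learns too much. We split the law of $W$ into components about which little can be learned, and show that each component can imitate its own mean. The vector of component means is still subgaussian, and its second moment contracts. After $O(\log k)$ repetitions almost nothing remains to hide.

### 4.1 Impact of the Representation Dimension

Suppose the corrupted examples lie in an unknown, linearly separable subpopulation of size at most $M$. We take $L=0$, so that $h$ is constant, to isolate the effect of the configuration.

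**Proposition 1.** *There is an absolute constant $A$ such that the following holds when $D\ge A\log n$ and $AD\log n\le M\le n/4$. Draw the features independently and uniformly from the unit sphere of $\mathbb R^D$. Let $\mathcal C$ consist of the index sets contained in an open halfspace holding at most $M$ features, and let $L=0$. With probability at least $1-1/n$,*
$$\frac1{\log^3n}\Big(\frac1{\sqrt n}+\frac{\sqrt{MD}}n\Big)\lesssim\Delta_{\rm com}\le\Delta_{\rm ad}\lesssim\frac1{\sqrt n}+\frac{\sqrt{MD\log n}}n .$$

A majority vote over the sample needs a margin of order at least $M/n$ here. For the optimal filter, the $M$ corrupted labels count as only about $\sqrt{MD}$.

### 4.2 Impact of Adaptivity

The union of two sets in Theorem 2 cannot be replaced by a single set.

**Proposition 2.** *For $L=0$ and all large $n$, there is a family with $\Delta_{\rm ad}\gtrsim\log^{-2}n$ and $\Delta_{\rm com}\lesssim n^{-1/4}$.*

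## 5 Conclusions and Open Questions

For binary labels on fixed features, one parameter determines within $O(\log^2 n)$ the margin needed to withstand any family of corruptions. Nearest neighbors with a convex audit attain it. We do not know the best power of the logarithm. Our audits come from a separation argument, and it would be useful to know which families admit efficient ones. Matching bounds for excess risk, and representations trained on the labels being filtered, also remain open.

## Appendix: Proofs

Throughout, $G$ and $G'$ are standard Gaussian vectors, independent of each other and of everything else. We use two standard facts:

- the variational inequality $\mathrm{KL}(q\|p)\ge\mathbb E_qf-\log\mathbb E_pe^f$;
- Gaussian concentration, $\mathbb Ee^{\lambda(\varphi(G)-\mathbb E\varphi(G))}\le e^{\lambda^2/2}$ for 1-Lipschitz $\varphi$.

### A. Proof of Theorem 3

We may assume $\Delta\le1$, since otherwise the margin condition cannot hold. Index vectors by $N_k(x)$ and let
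$$T=\{w\in[-1,1]^k:\{i:w_i<\Delta\}\in\mathcal C^2\},\qquad\phi_u(w)=e^{-|u|^2/2}\cosh\langle u,w\rangle .$$
The set $T$ is a finite union of closed boxes.

**Constructing the audit.** Since $\Delta>\mu_k(x;\mathcal C^2)$, every law $\pi$ on $T$ has $\int\phi_u\,d\pi>2$ for some $u$. These conditions are weakly open, and the laws on $T$ form a weakly compact set, so finitely many vectors $u_1,\dots,u_\ell$ suffice.

The compact convex set of vectors $(\int\phi_{u_j}d\pi)_{j\le\ell}$ is then disjoint from $(-\infty,2]^\ell$. Strict separation gives a probability vector $\lambda$ such that $\Phi=\sum_j\lambda_j\phi_{u_j}$ exceeds $2$ everywhere on $T$.

**At most one sign is plausible.** Suppose both are, with witnesses $(y^\pm,m^\pm)$. Put
$$w=\frac{(y^--m^-)-(y^+-m^+)}{2s}.$$
Since $s\ge2$, we have $w\in[-1,1]^k$. Outside a member of $\mathcal C^2$ we have $y_i^+=y_i^-$, and there $w_i\ge\Delta$. Thus $w\in T$. Convexity and evenness give $\Phi(w)\le2$, a contradiction.

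**The Bayes label is plausible.** Take $y=Y$ and $m_i=h(x_i)$, and write $\xi=Y-m$. Assumptions 2 and 3 give the first two conditions of Algorithm 1. By Jensen's inequality, the bound $(\cosh v)^p\le\cosh(pv)$ for $p\ge1$, and Hoeffding's lemma,
$$\mathbb E\,\Phi(\xi/s)^{s^2}\le\sum_j\lambda_je^{-s^2|u_j|^2/2}\,\mathbb E\cosh\langle su_j,\xi\rangle\le1 .$$
So the third condition fails with probability at most $2^{-s^2}$.

For the filter, use at each $x_i$ a minimizer $k$ in the definition of $\Gamma(x_i;\mathcal C^2)$ and $\Delta=2\mu_k>0$, and take a union bound. If $k=0$, the margin condition at $x_i$ cannot hold. ∎

### B. Three lemmas

The first lemma splits a law, at a small cost in information, into components that are concentrated after smoothing.

**Lemma 1.** *Let $U$ take finitely many values, let $\beta$ map these into $\mathbb R^k$, and let $\sigma>0$. There is a finite-valued $J$, jointly distributed with $U$, such that*
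$$I(U;J)\le\sigma^{-2}\,\mathbb E|\beta(U)-\mathbb E\beta(U)|^2$$
*and, conditionally on each value of $J$, the vector $X'=\beta(U)+\sigma G$ satisfies*
$$\mathbb Ee^{\lambda(\varphi(X')-\mathbb E\varphi(X'))}\le e^{\sigma^2\lambda^2}\quad\text{for all 1-Lipschitz }\varphi\text{ and all }\lambda\in\mathbb R.\tag{2}$$

*Proof.* For a law $p$ of $U$, let $Kp$ be the law of $X'$, and put $\Psi(p)=2I_p(U;X')-H(p)$, where $H$ is Shannon entropy. If $p=\sum_j\pi_jp_j$ is a mixture with index $B$, the chain rule gives
$$\sum_j\pi_j\Psi(p_j)-\Psi(p)=I(B;U)-2I(B;X').\tag{3}$$
The function $\Psi$ is continuous on a simplex, so the convex hull of its graph is compact. Hence some finite mixture representing the law of $U$ minimizes $\sum_j\pi_j\Psi(p_j)$. Let $J$ be its index.

Comparison with the trivial mixture gives $I(J;U)\le2I(J;X')\le2I(U;X')$. Moreover, $I(U;X')$ is at most the expected divergence of $N(\beta(U),\sigma^2I)$ from $N(\mathbb E\beta(U),\sigma^2I)$. This proves the first claim.

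Now fix a component $p$ and a law $q\ll p$. For small $\theta>0$, write $p=\theta q+(1-\theta)p'$, with index $B$. By minimality, (3) is nonnegative. Since $p'=p+O(\theta)$,
$$I(B;U)=\theta\,\mathrm{KL}(q\|p)+O(\theta^2),\qquad I(B;X')\ge\theta\,\mathrm{KL}(Kq\|Kp).$$
Letting $\theta\to0$ yields
$$2\,\mathrm{KL}(Kq\|Kp)\le\mathrm{KL}(q\|p).\tag{4}$$

Work under $p$ and assume $\mathbb E\varphi(X')=0$. Put $\psi(\lambda)=\log\mathbb Ee^{\lambda\varphi(X')}$ and $\bar\varphi(U)=\mathbb E[\varphi(X')\mid U]$. For $q\propto p\,e^{2\lambda\bar\varphi}$,
$$\mathrm{KL}(q\|p)=2\lambda\mathbb E_q\bar\varphi-\log\mathbb E_pe^{2\lambda\bar\varphi},\qquad\mathrm{KL}(Kq\|Kp)\ge\lambda\mathbb E_q\bar\varphi-\psi(\lambda).$$
So (4) gives $\log\mathbb E_pe^{2\lambda\bar\varphi}\le2\psi(\lambda)$. Gaussian concentration, applied conditionally on $U$, then gives
$$\psi(2\lambda)\le2\psi(\lambda)+2\sigma^2\lambda^2.$$
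Iterating, $\psi(\lambda)\le2^j\psi(2^{-j}\lambda)+\sigma^2\lambda^2$ for every $j$. The first term tends to $\lambda\psi'(0)=0$. ∎

Within a component, a much noisier observation cannot appreciably lower the probability of an event, even a rare one.

**Lemma 2.** *Suppose $X'=\beta(U)+\sigma G$ satisfies (2). Let $\Lambda\ge1$ and $\varepsilon=8\sigma\Lambda\le1$, and put $X=X'+\sqrt{1-\sigma^2}\,G'$. For all measurable $f,g$ with values in $[0,1]$,*
$$\mathbb E[g(U)f(X)]\ge(1-\varepsilon)\,\mathbb Eg(U)\,\mathbb Ef(X)-2e^{-\Lambda}.$$

*Proof.* Let $F(x)=\mathbb Ef(x+\sqrt{1-\sigma^2}\,G')$ and $\zeta=e^{-\Lambda}$. We may assume $F>0$, since otherwise $f=0$ almost everywhere.

Reweighting $G'$ by $f(x+\sqrt{1-\sigma^2}\,G')/F(x)$ gives a law with divergence at most $\log(1/F(x))$ from the Gaussian. By the variational inequality, its mean has norm at most $\sqrt{2\log(1/F(x))}$. This mean equals $\sqrt{1-\sigma^2}\,\nabla F(x)/F(x)$, so
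$$|\nabla F|\le2F\sqrt{\log(1/F)}.$$
It follows that $\varphi=\log(F+\zeta)$ is $2\sqrt\Lambda$-Lipschitz. The gradient bound is immediate where $F\ge\zeta$. Where $F<\zeta$, use that $v\sqrt{\log(1/v)}$ increases on $(0,e^{-1/2})$.

By (2), $\varphi(X')\ge\mathbb E\varphi(X')-4\sigma\Lambda$ outside an event $\mathcal B$ of probability at most $\zeta$. Also by (2),
$$\mathbb EF(X')\le\mathbb Ee^{\varphi(X')}\le\exp\big(\mathbb E\varphi(X')+4\sigma^2\Lambda\big).$$
Since $e^{-4\sigma\Lambda-4\sigma^2\Lambda}\ge1-\varepsilon$, we obtain
$$F(X')\ge(1-\varepsilon)\,\mathbb EF(X')-\zeta-\mathbf 1_{\mathcal B}.$$
Multiply by $g(U)$ and take expectations. ∎

**Lemma 3.** *Let $W$ and $J$ take finitely many values, and suppose*
$$\mathbb Ee^{\langle u,W\rangle}\le7e^{|u|^2}\quad\text{for all }u.\tag{5}$$
*Then $W'=\mathbb E[W\mid J]$ satisfies (5), and $\mathbb E|W'|^2\le4I(W;J)+8$.*

*Proof.* The first claim is Jensen's inequality. Let $p$ be the law of $W$, and let $p_j$ be its law given $J=j$, with mean $w_j$. The variational inequality for $\langle w_j/2,\cdot\rangle$ gives $|w_j|^2/4\le\mathrm{KL}(p_j\|p)+\log7$. Average over $j$. ∎

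### C. Proof of Theorem 4

By reversing the signs of some labels, assume $m'_i\ge m_i$ for all $i$. Set
$$\Lambda=\log(3k),\quad t=\frac1{64\Lambda^2},\quad\sigma=4t,\quad\varepsilon=8\sigma\Lambda=\frac1{2\Lambda},\quad c_r=\frac t4(1-\varepsilon)^r,\quad R=\lceil\log_3k\rceil .$$
Since $R\le\Lambda$, we have $c_R\ge t/8=1/(512\Lambda^2)$. So we can choose $\Delta$ and $W$ satisfying (1) with $\|m'-m\|_\infty\le c_R\Delta$.

For $w\in[-1,1]^k$ define
$$a_i(w)=(\Delta-w_i)_+\in[0,2],\qquad\beta_i(w)=\arcsin\big(t\,a_i(w)\big).$$
Each $a_i$ is convex, and $|\beta(w)-\beta(0)|^2\le\frac43t^2|w|^2$.

**Step 1: a chain of decompositions.** Round each coordinate of $W$ up to a multiple of $1/k$, and call the result $W_0$. It takes finitely many values in $[-1,1]^k$, and the support of $a(W_0)$ belongs to $\mathcal D$. Since $|W_0-W|\le1$,
$$\mathbb Ee^{\langle u,W_0\rangle}\le4e^{|u|^2/2+|u|}\le7e^{|u|^2}.$$

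Given $W_r$, apply Lemma 1 with $U=W_r$ to obtain $J_r$, and put $W_{r+1}=\mathbb E[W_r\mid J_r]$. Then $I(W_r;J_r)\le\mathbb E|W_r|^2/12$. By Lemma 3, every $W_r$ satisfies (5), and
$$\mathbb E|W_{r+1}|^2\le\tfrac13\mathbb E|W_r|^2+8.$$
As $\mathbb E|W_0|^2\le k$, it follows that $\mathbb E|W_R|^2\le13$.

**Step 2: policies.** A *policy* $b$ is a sequence of functions $b_i:\{\pm1\}^{i-1}\to[0,\frac14]$. Let $Q_b$ be the law of signs $Z_1,\dots,Z_k$ with
$$\mathbb E[Z_i\mid Z_{<i}]=m_i+b_i(Z_{<i}).$$
Coupling the coordinates one at a time gives
$$\mathrm{TV}(Q_b,Q_{b'})\le\tfrac12\sum_i\mathbb E_{Q_{b'}}|b_i-b_i'|.\tag{6}$$

Suppose $b_i\equiv0$ for all $i$ outside some $C\in\mathcal D$. An adversary committed to $C$ produces $Q_b$ from $P_m$ in one pass, by turning a clean $-1$ into $+1$ with probability $b_i(Z_{<i})/(1-m_i)$. Let $\mathcal A$ be the convex hull of all such laws. A committed adversary can produce any member of $\mathcal A$ by drawing $(C,b)$ in advance.

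**Step 3: induction.** We prove the following for $r=0,\dots,R$.

> *For every value $w$ of $W_r$, and every policy with $b_i\le c_ra_i(w)$ for all $i$ and all histories, $Q_b$ is within total variation distance $rt/6$ of $\mathcal A$.*

For $r=0$, such a law belongs to $\mathcal A$. Assume the claim for $r$. Let $w'$ be a value of $W_{r+1}$, and let $b_i\le c_{r+1}a_i(w')$. The point $w'$ is the mean of one of the components from Step 1. Let $U$ have the law of that component, and put $\bar a_i=\mathbb Ea_i(U)$. Convexity gives $a_i(w')\le\bar a_i$, so
$$b_i\le c_r(1-\varepsilon)\bar a_i.\tag{7}$$

Define a joint law of $U$ and $Z_1,\dots,Z_k$ recursively. Once the law of $(U,Z_{<i})$ is defined, put
$$\hat a_i=\mathbb E[a_i(U)\mid Z_{<i}],\qquad\gamma_i=\min\{c_r,\ b_i/\hat a_i\},$$
with $\gamma_i=0$ if $\hat a_i=0$. Both are functions of $Z_{<i}$. Draw $Z_i$ so that
$$\mathbb E[Z_i\mid U,Z_{<i}]=m_i+\gamma_i\,a_i(U).\tag{8}$$

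Conditionally on $U=w$, the vector $Z$ follows a policy covered by the induction hypothesis. Since $\mathcal A$ is convex, the law of $Z$ is within $rt/6$ of $\mathcal A$. Averaging (8) given $Z_{<i}$ shows that this law is $Q_{b'}$, where $b_i'=\min\{b_i,c_r\hat a_i\}$.

It remains to compare $b'$ with $b$. Let $E_i$ be the event $\hat a_i<(1-\varepsilon)\bar a_i$, which depends only on $Z_{<i}$. By (7),
$$\mathbb E|b_i-b_i'|\le c_r\,\mathbb E\big((1-\varepsilon)\bar a_i-\hat a_i\big)_+=c_r\Big((1-\varepsilon)\bar a_i\,\mathbb P(E_i)-\mathbb E[a_i(U)\mathbf 1_{E_i}]\Big).\tag{9}$$

We now show that $Z$ can be generated from $X=\beta(U)+G$ without further access to $U$. Given $X$ and $Z_{<i}$, draw a sign $Z_i$ with mean
$$m_i+\frac{\sqrt e}{t}\,\gamma_i(Z_{<i})\sin X_i .$$
This has absolute value at most $\frac12+\frac{\sqrt e}4<1$. Given $U$, the coordinate $X_i$ is independent of $Z_{<i}$, and
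$$\mathbb E[\sin X_i\mid U]=e^{-1/2}\sin\beta_i(U)=e^{-1/2}\,t\,a_i(U).$$
So this construction satisfies (8) and gives the same law of $(U,Z)$. In it, $\mathbb P(E_i\mid U,X)=f_i(X)$ for some $f_i$ with values in $[0,1]$.

The pair $(U,X)$ has the law considered in Lemma 2. Applying that lemma with $f=f_i$ and $g=a_i/2$ bounds (9) by $4c_re^{-\Lambda}\le t/(3k)$. By (6), $\mathrm{TV}(Q_b,Q_{b'})\le t/6$. This completes the induction.

**Step 4: conclusion.** Choose a value $w$ of $W_R$ with $|w|^2\le13$, and take the constant policy
$$b_i=\min\{m_i'-m_i,\ c_Ra_i(w)\}.$$
By Step 3, $Q_b=P_{m+b}$ is within $Rt/6\le1/384$ of $\mathcal A$.

Since $m_i'-m_i\le c_R\Delta$, we have $0\le m_i'-m_i-b_i\le c_R|w_i|$. Hence $|m'-m-b|\le t\le1/64$. The divergence between signs with means $v,v'\in[-\frac12,\frac12]$ is at most their $\chi^2$-divergence, which is at most $\frac43(v-v')^2$. Pinsker's inequality therefore gives $\mathrm{TV}(P_{m+b},P_{m'})\le1/64$. Finally, $\frac1{384}+\frac1{64}<\frac1{50}$. ∎

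### D. Proofs of Theorems 1 and 2

The upper bound in Theorem 1 follows from Theorem 3 with $s=2$ and $\Delta\downarrow\mu_k$. The case $k=0$ is the trivial bound $\Delta_{\rm ad}\le1$.

For the lower bounds, let $\mathcal D$ be any family, write $\Gamma=\Gamma(x;\mathcal D)$, and fix $0<\delta<\Gamma/(2048\log^2(3n))$. Let $k\in\{0,\dots,n\}$ be the largest index with $Lr_k(x)^\alpha\le\Gamma/2$. Then $\mu_k(x;\mathcal D)\ge\Gamma/2$. Define
$$h(z)=\big(\delta-L\,d(x,z)^\alpha\big)_+ .$$
Both $h$ and $-h$ satisfy Assumption 2, because $d^\alpha$ is a metric. They have opposite Bayes labels at $x$, with margin $\delta$, and they vanish at all features outside $N_k(x)$.

Apply Theorem 4 on $N_k(x)$; nothing is needed if $k=0$. It gives a committed adversary for $\mathcal D$ that turns clean labels $Y^-$, drawn under $-h$, into labels $Y^*$ whose law is within $1/50$ of the clean law under $h$.

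**Committed adversaries.** Take $\mathcal D=\mathcal C$. Use this attack under $-h$, and no attack under $h$. The two error probabilities of any rule sum to at least $49/50$. Hence $\Delta_{\rm com}(x;\mathcal C)\ge\delta$.

**Adaptive adversaries.** Take $\mathcal D=\mathcal C^2$, and write the attacked set as $C\cup C'$ with $C,C'\in\mathcal C$. Extend the probability space with clean labels $Y^+$, drawn under $h$, such that $\mathbb P(Y^+\ne Y^*)\le1/50$. Let $\tilde Y$ equal $Y^*$ on $C$ and $Y^-$ elsewhere. It differs from $Y^-$ only in $C$, and from $Y^*$ only in $C'$.

Each adversary samples this coupling conditionally on its own clean labels. Under $-h$ it reports $\tilde Y$. Under $h$ it reports $\tilde Y$ if $Y^+=Y^*$, and $Y^+$ otherwise. Both are adaptive adversaries for $\mathcal C$, and their reports agree with probability at least $49/50$. Hence $\Delta_{\rm ad}(x;\mathcal C)\ge\delta$.

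For the last assertion of Theorem 2, combine $\Delta_{\rm ad}(x;\mathcal C)\le2\Gamma(x;\mathcal C^2)$ with the committed lower bound for the family $\mathcal C^2$. ∎

### E. Proofs of the propositions

Restricting $W$ to fewer coordinates preserves (1), so $\mu_k$ is nonincreasing in $k$. When $L=0$, therefore, $\Gamma(x;\mathcal D)=\mu(\mathcal D)$.

**Proof of Proposition 1.** *Upper bound.* By Sauer's lemma, $\mathcal C^2$ has at most $(n+1)^{2D+2}$ maximal members, each of size at most $2M\le n/2$. If $W$ satisfies (1) for $\mathcal C^2$, summing it outside a suitable maximal member gives
$$\frac{\Delta n}2\le|\langle\mathbf 1,W\rangle|+\max_{C\text{ maximal}}|\langle\mathbf 1_C,W\rangle|.$$
By the subgaussian maximal inequality, the right side has expectation $\lesssim\sqrt n+\sqrt{MD\log n}$. Apply Theorem 1.

*Lower bound.* Let $\theta$ be uniform on the sphere, and let $S$ be its first coordinate. Put $p=M/(2n)$ and $a=(D\log n)^{-1/2}$. Choose $\tau>0$ with $\mathbb P(S>\tau)=p$. The bound $\mathbb P(S>\tau)\le e^{-D\tau^2/2}$ gives $\tau\le\sqrt{2\log n/D}$, so $\tau+a\le\frac12$ when $A$ is large.

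The density $f(v)\propto(1-v^2)^{(D-3)/2}$ of $S$ decreases on $[0,1]$, and $|(\log f)'(v)|\le2Dv$ on $[0,\frac12]$. It therefore varies by a bounded factor on $[\tau,\tau+a]$, which gives $f(\tau)\lesssim p/a$. So $\mathbb P(S>\tau+ca)\ge p/2$ for an absolute constant $c>0$. The variables
$$V_i(\theta)=\min\{(\langle x_i,\theta\rangle-\tau)_+,\ a\}$$
thus have a common mean $\nu\gtrsim pa$.

With probability at least $1-1/n$, the features have the following two properties.

1. Every cap $\{\langle\cdot,\theta\rangle>\tau\}$ holds at most $2np=M$ features. This follows from the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005), since $np\ge\frac A2D\log n$.
2. Every matrix made of at most $2M$ features has operator norm $\lesssim\sqrt{M\log n/D}$. A fixed such matrix has norm $\lesssim(\sqrt M+\sqrt D+v)/\sqrt D$ except with probability $2e^{-v^2}$ (Vershynin, 2018), and we take a union bound.

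Fix such features. Each difference $V(\theta)-V(\theta')$ has at most $2M$ nonzero entries, so $V$ is $\ell$-Lipschitz with $\ell\lesssim\sqrt{M\log n/D}$. Concentration on the sphere gives
$$\log\mathbb Ee^{\langle u,V-\nu\mathbf 1\rangle}\lesssim\ell^2|u|^2/D.$$

Let $\kappa$ be a large constant times $\sqrt{M\log n}/D$, and put $W=(\nu\mathbf 1-V)/\kappa$. Its entries are bounded by $a/\kappa\le1$, and they equal $\nu/\kappa$ outside the cap. Hence $W$ satisfies (1) for $\mathcal C$, and
$$\mu(\mathcal C)\ge\frac\nu\kappa\gtrsim\frac{\sqrt{MD}}{n\log n}.$$
Also $\mu(\mathcal C)\ge n^{-1/2}$, using a constant vector. Apply Theorem 2. ∎

**Proof of Proposition 2.** Split the indices into a set $E$ made of $q=\lfloor\sqrt n\rfloor$ pairs and a remainder $B$. Let $T$ range over the $2^q$ subsets of $E$ that contain one index from each pair.

Choose partitions $B=S_T^0\cup S_T^1$ such that any two parts from different partitions share at least $|B|/8$ indices. For large $n$, independent uniformly random partitions work, by Hoeffding's inequality and a union bound. Let $\mathcal C$ consist of all subsets of the sets $T\cup S_T^0$ and $T\cup S_T^1$.

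*Adaptive adversaries.* Each $T\cup B$ belongs to $\mathcal C^2$. Draw $T$ uniformly, and let $W$ equal $-2^{-1/2}$ on $T$, $2^{-1/2}$ on $E\setminus T$, and $0$ on $B$. Independence across pairs shows that $W$ satisfies (1) with $\Delta=2^{-1/2}$. Theorem 1 gives $\Delta_{\rm ad}\gtrsim\log^{-2}n$.

*Committed adversaries.* Say that a part $S$ *supports* the sign $z$ if $z\sum_{i\in S\cap S'}\tilde Y_i>0$ for every part $S'\ne B\setminus S$. Two parts that support opposite signs must be complementary. Use the following rule.

- If exactly one sign is supported, output it.
- If both are, the supporting parts identify a single $T'$. Output the majority label on $E\setminus T'$.
- If neither is, output $+1$.

Condition on the committed set. For some fixed $T$, it avoids both $E\setminus T$ and one part $S^*$ of the partition indexed by $T$. By Hoeffding's inequality, outside an event of probability at most
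$$2^{q+1}e^{-h^2|B|/16}+e^{-h^2q/2},$$
the part $S^*$ supports the Bayes label and the majority on $E\setminus T$ is correct. The rule is then correct, because its second case forces $T'=T$. The displayed probability is below $1/4$ once $|h|$ exceeds a large constant times $n^{-1/4}$. ∎
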